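# A short convergence proof for the aggregate deformation homotopy method for min-max-min problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the convergence theorem of Xiong and Yu for the aggregate deformation homotopy method. For $C^3$ data, under their enlarged Mangasarian–Fromovitz condition and with a sufficiently small smoothing constant, almost every initial point lies on a bounded smooth path that approaches generalized KKT points of the problem restricted to an auxiliary ball. If the problem has no solution at infinity and the ball is large, these are generalized KKT points of the original problem. One inequality, evaluated at two points, replaces the case analysis of the original proof. Two examples show that the smoothing constant cannot be arbitrary, and that boundedness of the solution set, which the original paper treats as equivalent to the condition at infinity, does not suffice.

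**Keywords** Min-max-min problem · Aggregate function · Homotopy method · Bounded multipliers · Sard's theorem

## 1 Introduction

This paper concerns the constrained min-max-min problem (CM³P)

$$
\min_{x\in\mathbf R^n}\ f(x)=\max_{1\le i\le m}\min_{1\le j\le l_i}f_{ij}(x)\qquad\text{s.t.}\quad g(x)=\max_{1\le i\le k}\min_{1\le j\le p_i}g_{ij}(x)\le0, \tag{1.1}
$$

in which all $f_{ij}$ and $g_{ij}$ are of class $C^3$. In general $f$ and $g$ are neither smooth nor convex.

In [4], a combined homotopy was shown to lead to a KKT point of a smooth nonconvex program under a normal cone condition. In [16], it was coupled with the aggregate function of X.S. Li [10], and in [17] it was extended to max-min functions. A later variant for problems with many constraints is given in [18].

In [13], H.-J. Xiong and B. Yu deformed a ball into the feasible set. This removed the need for the normal cone condition and for a feasible initial point. Their main result, [13, Theorem 3.2], asserts that a smooth path leads from almost every initial point to the generalized KKT points of (1.1). Its proof, the only one known to us, begins with a three-case lemma on the regularity of the deformed feasible sets. It obtains a path from the parameterized Sard theorem, in the manner of [2]. It then lists five ways in which the path might end, and divides one of them further according to the limit of the homotopy parameter and the active constraints. The parameterized Sard approach remains in use for related homotopies, see [11].

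We prove the theorem, for the same homotopy, from two observations.

1. Multiplying the first homotopy equation by $x-z$, with $z$ in the ball, gives a single inequality. One choice of $z$ controls the first multiplier and another controls the second. Hence the whole zero set is bounded, and neither the ends of the path nor the active constraints have to be classified.
2. The homotopy equation can be solved explicitly for the initial point. Its zero set is therefore a level set of one fixed map, which is the identity at $t=1$. The ordinary Sard theorem applies, and no Jacobian has to be computed.

Both devices have classical sources. Paths were obtained as level sets of an explicit map by Kellogg, Li and Yorke [9]. Testing against a strictly feasible point is the usual Slater argument, and the link between the Mangasarian–Fromovitz condition and bounded multipliers is due to Gauvin [7]. For multiplier bounds in interior point and smoothing methods, see [8, 14]. Lemma 3.2 below uses the gap of Frank and Wolfe [5], and Proposition 2.1 is a form of gradient consistency [1, 14].

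One hypothesis needs a correction. Assumption A1 of [13] says that a strictly feasible point exists and the solution set is bounded. It is presented there as a rewording of the condition of [15] that there is no solution at infinity, and it is used to discard the ball at the end of the path. The two conditions are not equivalent, and *with the literal wording the theorem is false* (Example 1). We therefore use the condition at infinity, made precise in Assumption A1\*. It is needed only for discarding the ball. As in [13, Lemma 3.2], the smoothing constant $\theta$ has to be chosen suitably (Example 2). With these conventions we prove every conclusion of [13, Theorem 3.2].

Section 2 collects the preliminaries. Section 3 describes the homotopy and proves the theorem. Section 4 contains the two examples and some remarks, none of which is used in the proof. Section 5 concludes.

### 1.1 Notation

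The feasible set is $\Omega=\{x:g(x)\le0\}$. Put $f_i=\min_jf_{ij}$ and $g_i=\min_jg_{ij}$. The active index sets of $f$ are $I(x)=\{i:f_i(x)=f(x)\}$ and $J_i(x)=\{j:f_{ij}(x)=f_i(x)\}$. Those of $g$ are denoted by $II(x)$ and $JJ_i(x)$. The norm is Euclidean. For $p>0$ we write $r=\sqrt p$ and $\mathcal B=\{x:\|x\|\le r\}$, and $\mathcal B^0$ is the interior of $\mathcal B$.

## 2 Preliminaries

Let $Df(x)$ be the set of all vectors

$$
\sum_{i\in I(x)}\delta_i\sum_{j\in J_i(x)}\eta_{ij}\nabla f_{ij}(x),\qquad \delta_i,\eta_{ij}\ge0,\quad\sum_{i\in I(x)}\delta_i=\sum_{j\in J_i(x)}\eta_{ij}=1 .
$$

Define $Dg(x)$ in the same way, with weights $\lambda_i,\mu_{ij}$ on $II(x),JJ_i(x)$. The *generalized KKT system* of [13] is

$$
0\in Df(x)+y\,Dg(x),\qquad y\ge0,\quad g(x)\le0,\quad y\,g(x)=0. \tag{2.1}
$$

For $t>0$ put $f_i(x,t)=-t\ln\sum_je^{-f_{ij}(x)/t}$ and $g_i(x,t)=-t\ln\sum_je^{-g_{ij}(x)/t}$. The twice aggregate functions of [13] are

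$$
f(x,t)=t\ln\sum_{i=1}^me^{f_i(x,t)/t},\qquad g(x,t)=t\ln\sum_{i=1}^ke^{g_i(x,t)/t}-t\ln k .
$$

They are of class $C^3$ in $(x,t)$. Differentiation gives

$$
\nabla_xf(x,t)=\sum_i\delta_i\sum_j\eta_{ij}\nabla f_{ij}(x),\qquad
\delta_i=e^{(f_i(x,t)-f(x,t))/t},\quad\eta_{ij}=e^{(f_i(x,t)-f_{ij}(x))/t}, \tag{2.2}
$$

where $\sum_i\delta_i=\sum_j\eta_{ij}=1$. The same formulas, applied to $g(x,t)+t\ln k$, give $\nabla_xg(x,t)$ and its weights $\lambda_i,\mu_{ij}$.

**Proposition 2.1**

(1) *There is a constant $L$ that bounds $\|\nabla_xf(x,t)\|$, $\|\nabla_xg(x,t)\|$ and $|g(x,t)|$ on $\mathcal B\times(0,1]$.*

(2) *Let $x^\nu\to x$ and $t_\nu\to0^+$. Then $f(x^\nu,t_\nu)\to f(x)$. Along a subsequence, the weights in (2.2) converge to weights that vanish outside $I(x)$ and $J_i(x)$, so that $\nabla_xf(x^\nu,t_\nu)$ converges to an element of $Df(x)$. The same holds for $g$.*

*Proof* We have $0\le t\ln\sum_{i=1}^Ne^{a_i/t}-\max_ia_i\le t\ln N$. Hence $f_i(x,t)-f_i(x)$ and $f(x,t)-f(x)$ are $O(t)$ uniformly in $x$, and likewise for $g$. Together with (2.2), this proves (1) and the convergence of the values.

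The weights lie in $[0,1]$, so they converge along a subsequence. The numerators of the two exponents in (2.2) tend to $f_i(x)-f(x)$ and $f_i(x)-f_{ij}(x)$. For an inactive index this limit is negative, so the weight tends to $0$. □

Apart from the implicit function theorem, the proof uses two standard facts.

- **Sard's theorem** [12]. For a $C^2$ map from an open subset of $\mathbf R^{N+1}$ to $\mathbf R^N$, almost every point of $\mathbf R^N$ is a regular value.
- **Classification of 1-manifolds** [6]. A connected one-dimensional topological manifold (Hausdorff and second countable) with exactly one boundary point is homeomorphic to $[0,\infty)$.

## 3 The aggregate deformation homotopy and its convergence

Call a sequence $x^\nu\in\Omega$ with $\|x^\nu\|\to\infty$ a *solution at infinity* if there are $y^\nu\ge0$ with $y^\nu g(x^\nu)=0$, and $w^\nu\in Df(x^\nu)+y^\nu Dg(x^\nu)$, such that for each $z\in\Omega$

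$$
(z-x^\nu)^Tw^\nu\ge0\quad\text{for all large }\nu .
$$

**Assumption A1\*** Problem (1.1) has no solution at infinity.

This holds, for instance, when $\Omega$ is bounded. Its purpose is to make the auxiliary constraint $x\in\mathcal B$ harmless. With that constraint added, (2.1) becomes

$$
\begin{gathered}
0\in Df(x)+y_1Dg(x)+2y_2x,\qquad x\in\Omega\cap\mathcal B,\\
y_1,y_2\ge0,\qquad y_1g(x)=y_2(\|x\|^2-p)=0 .
\end{gathered} \tag{3.1}
$$

**Lemma 3.1** *Under Assumption A1\*, there is $p_0$ such that for $p\ge p_0$ every solution of (3.1) has $y_2=0$.*

*Proof* Otherwise there are solutions with $y_2^\nu>0$ for a sequence of values of $p$ tending to infinity. They lie on the boundaries of their balls, so $\|x^\nu\|\to\infty$. Take $w^\nu=-2y_2^\nu x^\nu$. Then $(z-x^\nu)^Tw^\nu\ge0$ as soon as $\|x^\nu\|\ge\|z\|$, so $(x^\nu)$ is a solution at infinity. □

Fix $p,\beta_1,\beta_2,\rho>0$ and $\theta\in(0,1]$. The deformed constraint functions of [13] are

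$$
h_1(x,t)=(1-t)^{\beta_1}g(x,\theta t)-t^{\beta_2}\rho,\qquad h_2(x)=\|x\|^2-p .
$$

For an initial point $\omega^0=(x^0,y^0)\in\mathcal B^0\times\mathbf R^2_{++}$, put

$$
c_1=-y_1^0h_1(x^0,1)=\rho y_1^0>0,\qquad c_2=-y_2^0h_2(x^0)>0 .
$$

With $\omega=(x,y)$, the homotopy of [13] is

$$
H(\omega,t)=\begin{pmatrix}(1-t)\bigl(\nabla_xf(x,t)+y_1\nabla_xh_1(x,t)+2y_2x\bigr)+t(x-x^0)\\ y_1h_1(x,t)+tc_1\\ y_2h_2(x)+tc_2\end{pmatrix}. \tag{3.2}
$$

Let $Z$ be its zero set in $\mathbf R^n\times\mathbf R^2_+\times(0,1]$. By the last two rows, $y_i>0$ and $h_i<0$ on $Z$ for $i=1,2$. In particular $x\in\mathcal B^0$ on $Z$, and $Z$ is the set denoted by $H^{-1}(0)$ in [13].

### 3.1 Convergence

The constraint qualification is that of [13], except that we require its boundary part only where $g\ge0$.

**Assumption A2\*** If $x\in\mathcal B$ and $g(x)\ge0$, then $0\notin Dg(x)$. If in addition $\|x\|=r$, then $Dg(x)$ contains no negative multiple of $x$.

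By compactness, this condition survives smoothing with a uniform margin.

**Lemma 3.2** *Under Assumption A2\*, there is $\sigma\in(0,1]$, depending only on $p$ and the $g_{ij}$, such that for all $x\in\mathcal B$ and $0<\tau\le\sigma$,*

$$
\max\bigl\{-g(x,\tau),\ v^Tx+r\|v\|\bigr\}\ge\sigma,\qquad\text{where } v=\nabla_xg(x,\tau).
$$

*Proof* Suppose that the claim fails for $\sigma=1,\frac12,\frac13,\dots$. Passing to a subsequence and using Proposition 2.1, we obtain $x\in\mathcal B$ and $v\in Dg(x)$ with $g(x)\ge0$ and $v^Tx+r\|v\|\le0$. By the Cauchy–Schwarz inequality, either $v=0$, or $\|x\|=r$ and $v$ is a negative multiple of $x$. This contradicts A2\*. □

**Lemma 3.3** *If Assumption A2\* holds and $\theta\le\sigma$, then $Z$ is bounded for every $\omega^0\in\mathcal B^0\times\mathbf R^2_{++}$.*

*Proof* The only point of $Z$ with $t=1$ is $(\omega^0,1)$. Let $(x,y,t)\in Z$ with $t<1$, and put $u=(1-t)^{\beta_1}y_1$ and $v=\nabla_xg(x,\theta t)$. For any $z\in\mathcal B$, the third row of (3.2) gives

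$$
2y_2x^T(x-z)\ge y_2(\|x\|^2-\|z\|^2)=y_2(p-\|z\|^2)-tc_2 .
$$

Taking the inner product of the first row with $(x-z)/(1-t)$, we therefore get

$$
u\,v^T(x-z)+y_2(p-\|z\|^2)+\frac{t}{1-t}(x-x^0)^T(x-z)\le M:=c_2+2rL. \tag{3.3}
$$

First choose $z\in\mathcal B$ with $v^Tz=-r\|v\|$. Then (3.3) and the second row of (3.2) give, respectively,

$$
u\,(v^Tx+r\|v\|)\le M+\frac{4p}{1-t},\qquad -u\,g(x,\theta t)\le tc_1. \tag{3.4}
$$

By Lemma 3.2,

$$
\sigma(1-t)^{1+\beta_1}y_1\le c_1+M+4p. \tag{3.5}
$$

This bounds $y_1$ away from $t=1$. For $t$ near $1$ we have $h_1\le(1-t)^{\beta_1}L-t^{\beta_2}\rho\le-\rho/2$, so the second row gives $y_1\le2c_1/\rho$. Thus $y_1$ is bounded on $Z$.

Now choose $z=x^0$. Then (3.3) gives $y_2(p-\|x^0\|^2)\le M+2rLy_1$, so $y_2$ is bounded as well. □

In the theorem, *smooth* means that the curve is a $C^2$ submanifold for $t<1$ and has a $C^1$ parametrization near its initial point. When $\beta_1<1$, the map $H$ itself need not be differentiable at $t=1$.

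**Theorem 3.1** *Let $f_{ij},g_{ij}\in C^3$, let Assumption A2\* hold, and let $\beta_1,\beta_2,\rho>0$ and $0<\theta\le\sigma$. For almost every $\omega^0\in\mathcal B^0\times\mathbf R^2_{++}$ the following statements hold.*

(1) *$Z$ contains a bounded smooth curve $\Gamma$ that starts at $(\omega^0,1)$ and along which $t\to0$. In particular, $\Gamma$ has a limit point on the hyperplane $t=0$.*

(2) *For every such limit point $(x^*,y^*,0)$, the pair $(x^*,y^*)$ solves (3.1). The weights $\delta^*,\eta^*,\lambda^*,\mu^*$ in this solution can be taken to be accumulation points of the aggregate weights along $\Gamma$, and they vanish at the indices inactive at $x^*$.*

(3) *If also Assumption A1\* holds and $p\ge p_0$, then $y_2^*=0$ and $(x^*,y_1^*)$ solves (2.1) with these weights. In particular, (2.1) has a solution.*

*Proof* (1) We solve $H=0$ for $\omega^0$. Put

$$
X=x+\frac{1-t}{t}\bigl(\nabla_xf(x,t)+y_1\nabla_xh_1(x,t)+2y_2x\bigr),\qquad
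\Phi(\omega,t)=\Bigl(X,\ -\frac{y_1h_1(x,t)}{t\rho},\ \frac{y_2h_2(x)}{t\,h_2(X)}\Bigr).
$$

The domain of $\Phi$ is the relatively open subset of $\mathbf R^n\times\mathbf R^2_{++}\times(0,1]$ on which $X\in\mathcal B^0$. The map $\Phi$ does not depend on $\omega^0$, it is $C^2$ for $t<1$, and

$$
Z=\Phi^{-1}(\omega^0),\qquad\Phi(\omega,1)=\omega .
$$

By Sard's theorem, almost every $\omega^0$ is a regular value of $\Phi$ restricted to $t<1$. Fix such an $\omega^0$. Then $Z\cap\{t<1\}$ is a one-dimensional $C^2$ manifold without boundary.

Near $t=1$ use the variable $s=(1-t)^{\min\{1,\beta_1\}}$. Both $1-t$ and $(1-t)^{\beta_1}$ are powers of $s$ with exponent at least $1$. Extending them as odd functions makes $\Phi$ a $C^1$ function of $(\omega,s)$ near $(\omega^0,0)$. Since $\Phi$ is the identity at $s=0$, the implicit function theorem shows that, near $(\omega^0,1)$, the set $Z$ is a $C^1$ graph over an interval $0\le s<s_0$.

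Hence $Z$ is a one-dimensional manifold whose only boundary point is $(\omega^0,1)$. The component $\Gamma$ of this point is closed in $Z$ and homeomorphic to $[0,\infty)$. By Lemma 3.3 and the continuity of $H$, the set $\Gamma\cap\{t\ge\varepsilon\}$ is compact for each $\varepsilon>0$. It therefore corresponds to a bounded subset of $[0,\infty)$, which means that $t\to0$ along $\Gamma$. Since $\Gamma$ is bounded, it has a limit point on $t=0$.

(2) Let points $(x^\nu,y^\nu,t_\nu)\in\Gamma$ tend to $(x^*,y^*,0)$. Apply Proposition 2.1 to $f$ at $(x^\nu,t_\nu)$ and to $g$ at $(x^\nu,\theta t_\nu)$. Then $h_1(x^\nu,t_\nu)\to g(x^*)$. Along a subsequence, the weights converge as stated, and $\nabla_xf$ and $\nabla_xh_1$ tend to the corresponding elements of $Df(x^*)$ and $Dg(x^*)$. Passing to the limit in $H=0$, $y_i>0$ and $h_i<0$ gives (3.1).

(3) Lemma 3.1 gives $y_2^*=0$, and then (3.1) implies (2.1). □

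## 4 Examples

The first example shows that Assumption A1\* cannot be replaced by boundedness of the solution set, whether "solution" means minimizer or KKT point.

*Example 1* Let $n=m=k=l_1=p_1=1$ and

$$
f(x)=\frac{x+1}{x^2+2x+2},\qquad g(x)=-\frac1{1+x^2}.
$$

The aggregate functions coincide with $f$ and $g$, and every point is strictly feasible. Since $f'(x)=-x(x+2)/(x^2+2x+2)^2$, the KKT points are $-2$ and $0$, and $-2$ is the unique minimizer. Assumption A2\* holds for every $p$. Its boundary part holds even without the restriction $g\ge0$, because $xg'(x)>0$ for $x\ne0$.

Take any values of the parameters and any initial point with $x^0>0$. Choose $a>0$ with $a(1+2c_1+2y_2^0)<x^0$, and suppose that $(a,y,t)\in Z$. The last two rows of (3.2) give

$$
y_1\nabla_xh_1(a,t)\le tc_1\frac{g'(a)}{|g(a)|}\le2atc_1,\qquad y_2\le ty_2^0 .
$$

As $f'(a)<0$, the first row is at most $t\bigl(a(1+2c_1+2y_2^0)-x^0\bigr)<0$, a contradiction. So every curve in $Z$ starting at $(\omega^0,1)$ stays in $x>a$. It approaches no KKT point of (1.1), however large $p$ is.

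The condition at infinity is printed in [13] in a form that asks only for *some* $y^\nu\ge0$ with $\lim(z-x^\nu)(f'(x^\nu)+y^\nu g'(x^\nu))<0$. This example satisfies that form too, since $y^\nu=1/(x^\nu g'(x^\nu))$ gives the limit $-1$. This is why A1\* refers to all complementary multipliers.

The second example shows that $\theta\in(0,1]$ cannot be arbitrary.

*Example 2* Let $n=1$, $f(x)=x^2$, $k=2$, $p_1=p_2=1$, and

$$
g_{11}(x)=(x+2)^2-1,\qquad g_{21}(x)=g_{11}(x)-2-\cos300x .
$$

Take $p=16$ and $\theta=\beta_1=\beta_2=\rho=1$. Then $g=g_{11}$ and $\Omega=[-3,-1]\subset\mathcal B^0$, and both assumptions hold.

Put $a=\pi/600$ and let $|x^0|<a$. For $\frac12\le t\le1$, the derivative

$$
\nabla_xg(\pm a,t)=2(2\pm a)\pm\frac{300}{1+e^{2/t}}
$$

has the sign of $\pm a$, because $300/(1+e^4)>5$. For $y\ge0$ the first row of (3.2) has the same sign. Hence $Z$ has no point with $|x|=a$ and $t\ge\frac12$.

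For $|x|\le a$ we have $g(x,\frac12)\ge g(x)-\frac12\ln2>1$, and so $h_1(x,\frac12)>0$. Hence $Z$ has no point with $|x|\le a$ and $t=\frac12$ either. Every curve in $Z$ starting at $(\omega^0,1)$ therefore stays in $t>\frac12$.

*Remark 1* In [13], $\theta$ is chosen so that the gradients of the active deformed constraints are positively independent. Theorem 3.1 holds for every such $\theta$, even if $\theta>\sigma$. Only the bound on $y_1$ has to be checked. It holds near $t=1$ as before, and (3.5) holds whenever $\theta t\le\sigma$. So if $y_1\to\infty$ along a sequence in $Z$, we may assume that $(x,t)\to(\bar x,\bar t)$ with $0<\bar t<1$. Then $h_1(\bar x,\bar t)=0$, and (3.4) gives $v^T\bar x+r\|v\|\le0$ for $v=\nabla_xg(\bar x,\theta\bar t)$. As in Lemma 3.2, the active gradients are then positively dependent, a contradiction.

*Remark 2* If (1.1) has a minimizer $x\in\mathcal B$, the solvability of (2.1) does not need A1\*. The Fritz John rule [3, Theorem 6.1.1] gives $s_0,s_1\ge0$, not both zero, with $s_1g(x)=0$ and $0\in s_0\partial f(x)+s_1\partial g(x)$. The Clarke subdifferentials are contained in $Df(x)$ and $Dg(x)$ by [3, Proposition 2.3.12], and A2\* forces $s_0>0$. For such problems, the only assertion of [13, Theorem 3.2] that can fail without A1\* is that the ball may be discarded at the end of the path.

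## 5 Conclusion and future work

Under Assumption A2\* and for small $\theta$, the convergence of the aggregate deformation homotopy follows from inequality (3.3) and from Sard's theorem for the map $\Phi$. Assumption A1\* serves only to remove the auxiliary ball. Like the statement of [13, Theorem 3.2], Theorem 3.1 concerns the limit points of the path. We make no claim that the path has finite length or a unique limit point, and conditions that ensure this would be a natural next step.
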